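# Would the exact likelihood do better? A phase diagram for ℓ₁-regularized learning of Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Montanari showed that ℓ₁-regularized pseudo-likelihood stops recovering the graph of an Ising ferromagnet at a coupling close to, but different from, the critical one. We ask what happens with the exact likelihood, and determine its phase diagram on random regular graphs. Recovery requires the regularization to exceed an explicit curve $\lambda_*(\theta)$, and this curve is sharp when the girth is a large constant. The curve leaves zero exactly at the Ising critical point. Below it the method fails for every sample size. In particular, data from the ordered phase can produce the correct graph only together with couplings that are subcritical on average.

## 1 Introduction and main results

Given real couplings $J=(J_{ij})_{i<j}$, let
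$$\mu_J(x)=\frac1{Z(J)}\exp\Big\{\sum_{i<j}J_{ij}x_ix_j\Big\},\qquad x\in\{\pm1\}^p,$$
and let $C_{ij}(J)$ be the mean of $x_ix_j$. The ferromagnetic Ising model on $G=([p],E)$ has $J=\theta>0$ on $E$ and $J=0$ elsewhere. In this case we write $\mu_\theta$ and $C_{ij}(\theta)$. We observe $n$ independent samples from $\mu_\theta$, with empirical correlations $\widehat C_{ij}$. The sample complexity $n_{\sf Alg}(G,\theta)$ is the least $n$ for which ${\sf Alg}$ returns $G$ with probability at least $1-\delta$.

Bento and Montanari [1] analyzed the regularized logistic regression ${\sf Rlr}$ of [3]. With vanishing regularization, it fails on random $\Delta$-regular graphs above a threshold $\theta_{\rm thr}(\Delta)$. This threshold differs from the critical point
$$\theta_c=\operatorname{atanh}\frac1{\Delta-1}.$$
They view the failure as a limitation of low-complexity algorithms. Since ${\sf Rlr}$ owes its low complexity to a surrogate for the likelihood, it is natural to ask whether the surrogate is at fault. We therefore allow unlimited computation and study the following estimator [4].

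> **Regularized Maximum Likelihood**, ${\sf Rml}(\lambda)$, for $\lambda>0$
>
> 1. Set $L(J)=\log Z(J)-\sum_{i<j}J_{ij}\widehat C_{ij}$.
> 2. Compute $\hat J=\arg\min_J\{L(J)+\lambda\|J\|_1\}$.
> 3. Return the signed support of $\hat J$.

The minimizer exists and is unique, because $L$ is nonnegative and strictly convex. As in [3], *success* means that $\hat J>0$ on $E$ and $\hat J=0$ elsewhere. We find that *the exact likelihood fails too, and its threshold is the phase transition itself*.

Abstract incoherence conditions for such estimators are known [5, 6]. We know of no evaluation of them for the Ising likelihood across a phase transition, and the long version of [1] leaves this estimator aside [2]. For Gaussian models, small examples show that the likelihood can select worse than nodewise regression [7, 8]. The closest Ising result is that of Meng, Obuchi and Kabashima [9], who prove that the nodewise Lasso succeeds on random regular graphs for $\theta<\theta_c$. Our negative result concerns the estimator only: greedy or post-thresholded methods learn every bounded-degree graph at every temperature [10, 11, 12].

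### 1.1 A toy example: symmetric graphs and exact correlations

By convex optimality, ${\sf Rml}(\lambda)$ succeeds if and only if some $J$, positive on $E$ and zero elsewhere, satisfies
$$C_e(J)=\widehat C_e-\lambda\quad(e\in E),\qquad |C_{ij}(J)-\widehat C_{ij}|\le\lambda\quad(\text{all } i\ne j).\tag{1}$$

Suppose that $G$ is edge-transitive and $\widehat C=C(\theta)$. A successful output is then a constant $\theta'<\theta$ on $E$, and the inequalities in (1) become
$$C_e(\theta')-C_{ij}(\theta')\le C_e(\theta)-C_{ij}(\theta).$$
So the margin between edges and non-edges must be no larger in the fitted model than in the true one.

On a path with two edges the margin is $t(1-t)$, where $t=\tanh\theta$ throughout the paper. Success then requires $\lambda\ge 2t-1$. By contrast, ${\sf Rlr}$ recovers trees at all temperatures [2].

### 1.2 Random regular graphs

Fix $\Delta\ge3$. Let $\mathcal G(p,\Delta,g)$ be the uniform distribution on $\Delta$-regular graphs with $p$ vertices and girth at least $g$. The case $g=3$ is the usual ensemble. "With high probability" (w.h.p.) refers to $p\to\infty$ with the other parameters fixed.

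Let $a\ge0$ be the largest solution of $\tanh a=t\tanh((\Delta-1)a)$. It is positive exactly when $\theta>\theta_c$. Put
$$u=\tanh((\Delta-1)a),\qquad m=\tanh(\Delta a),\qquad \kappa=\frac{t(1-u^2)}{1-t^2u^2}.$$
The plus measure on the $\Delta$-regular tree is a Markov chain [13], and its correlation at distance $d$ is
$$c_d(\theta)=m^2+(1-m^2)\kappa^d.$$
In particular $c_1=(t+u^2)/(1+tu^2)$ is continuous and strictly increasing, with positive derivative for $\theta>\theta_c$. The relevant margin is
$$D(\theta)=c_1(\theta)-c_2(\theta)=(1-m^2)\,\kappa(1-\kappa).$$

This margin peaks at the critical point. For $\theta\le\theta_c$ it equals $t(1-t)$, which increases because $t\le1/2$. For $\theta>\theta_c$ we have
$$\kappa=\frac{\sinh 2a}{\sinh 2(\Delta-1)a}<\frac1{\Delta-1},\qquad \frac{d\kappa}{da}<0,\qquad \frac{d\log t}{da}=\frac{2(1-(\Delta-1)\kappa)}{\sinh 2a}>0,$$
and therefore $D'(\theta)<0$. Define $\theta_*\in(0,\theta_c]$ and $\lambda_*$ by
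$$D(\theta_*)=D(\theta),\qquad \lambda_*(\theta)=c_1(\theta)-\tanh\theta_*=c_1(\theta)-\frac{1-\sqrt{1-4D(\theta)}}2 .$$
Then $\lambda_*=0$ for $\theta\le\theta_c$, while $\lambda_*>0$ and $\theta_*<\theta_c$ for $\theta>\theta_c$.

**Theorem 1.1.** *Let $\theta>\theta_c$, $\epsilon>0$ and $g\ge3$. There is a sequence $\delta_p\to0$ such that $G\sim\mathcal G(p,\Delta,g)$ has the following property w.h.p. For every $n\ge1$, with probability at least $1-\delta_p$, every $\lambda$ at which ${\sf Rml}(\lambda)$ succeeds satisfies*
$$\lambda_*(\theta)-\epsilon<\lambda<c_1(\theta)+\epsilon,\qquad \frac1{|E|}\sum_{e\in E}\tanh\hat J_e\le\tanh\theta_*+2\epsilon .$$
*In particular, $n_{{\sf Rml}(\lambda)}(G,\theta)=\infty$ for $\lambda\le\lambda_*-\epsilon$.*

The theorem covers the whole regularization path at once, so $\lambda$ may be tuned on the data. No counterpart of the "reasonable $\lambda$" hypothesis of [1] is needed. The next result shows that the interval cannot be narrowed.

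**Theorem 1.2.** *Let $\theta>0$ and $\lambda_*(\theta)<\lambda<c_1(\theta)$. There are $g_0$ and $K$ such that, for each $g\ge g_0$, a graph $G\sim\mathcal G(p,\Delta,g)$ satisfies $n_{{\sf Rml}(\lambda)}(G,\theta)\le K\log(p/\delta)$ w.h.p.*

Below the critical point the regularization may vanish, and the couplings are then recovered as well. Call a graph of maximum degree at most $\Delta$ *$g$-admissible* if its girth is at least $g$, or if $\Delta\ge5$ and no ball of radius $g$ contains two cycles.

**Theorem 1.3.** *Let $0<\theta<\theta_c$. There are $g$ and $K$ such that the following holds for every $g$-admissible $G$. If $K\sqrt{\log(p/\delta)/n}\le\lambda\le1/K$, then with probability at least $1-\delta$ the algorithm ${\sf Rml}(\lambda)$ succeeds and $\max_{e\in E}|\hat J_e-\theta|\le K\lambda$.*

For $\Delta\ge5$, a uniformly random regular graph is $g$-admissible w.h.p. Hence, for small $\lambda$, the sample complexity jumps from $O(\log p)$ to infinity exactly at $\theta_c$. For $\Delta=3,4$ the same holds after conditioning on a large constant girth. We make no claim on the boundary curves, or for vanishing $\lambda$ at $\theta=\theta_c$.

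## 2 Numerical values

For $\Delta=4$, the degree simulated in [1], we have $\theta_c\approx0.3466$. Above it, $\kappa=1/(e^{4\theta}-1)$ and $1-m^2=4/(e^{4\theta}-2)^2$. Evaluating the formulas gives the following table.

| $\theta$ | $\lambda_*(\theta)$ | $c_1(\theta)$ | $\theta_*$ |
|---|---|---|---|
| 0.35 | 0.067 | 0.363 | 0.305 |
| 0.38 | 0.423 | 0.565 | 0.143 |
| 0.42 | 0.661 | 0.728 | 0.067 |
| 0.50 | 0.865 | 0.884 | 0.019 |

The first three rows lie below the threshold $\theta_{\rm thr}(4)\approx0.4203$ found in [1] for ${\sf Rlr}$. At $\theta=0.42$, the exact likelihood must shrink the couplings by a factor of six to select the right graph.

## 3 Proofs

Let $\mathcal P_d$ be the set of unoriented paths with $d$ edges in $G$. For $\gamma\in\mathcal P_d$, let $x_\gamma$ be the product of its two end spins and $C_\gamma$ their correlation. Brackets $\langle\cdot\rangle$ denote Gibbs averages, and $\xi=\widehat C-C(\theta)$. Constants $K$ do not depend on $n$ or $p$. By Hoeffding's inequality, with probability at least $1-\delta$,
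$$\|\xi\|_\infty\le2\sqrt{\log(p/\delta)/n}.\tag{2}$$

We use the following known facts.

* **Griffiths' inequalities** [14]. With nonnegative couplings and fields, products of spins have nonnegative means and covariances. Thus correlations increase with the couplings and fields, and $C_e(J)\ge\tanh J_e$.
* **Lebowitz's and Fisher's inequalities** [15, 16]. For $J\ge0$, we have ${\rm Cov}(x_ix_j,x_kx_l)\le C_{ik}C_{jl}+C_{il}C_{jk}$. Also, $C_{ij}$ is at most the sum of $\prod_e\tanh J_e$ over self-avoiding paths from $i$ to $j$.
* **Uniqueness** [17]. For $\theta<\theta_c$, a tree of maximum degree at most $\Delta$ has a unique Gibbs measure.
* **Local limits** [18, Theorem 2.4 and Section 2.3]. Suppose $\Delta$-regular graphs converge locally to the tree. At every fixed coupling, the marginal on a ball of fixed radius around a uniform vertex converges in probability to that of the symmetric mixture of the plus and minus measures.
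* **Configuration model** [19]. $\mathcal G(p,\Delta,g)$ is a uniform matching of $\Delta p$ half-edges, conditioned on an event of probability bounded away from zero. It converges locally to the tree, and w.h.p. no ball of fixed radius contains two cycles.

### 3.1 Proof of Theorem 1.1

We need four auxiliary results. The first says that close edge correlations force close measures.

**Lemma 3.1.** *Let $G$ have maximum degree at most $\Delta$, and let $J,J'$ be supported on $E$ with entries in $[0,b]$. Then*
$${\rm KL}(\mu_J\|\mu_{J'})\le K(\Delta,b)\sum_{e\in E}(C_e(J)-C_e(J'))^2.$$

The second transfers this closeness to correlations at distance two.

**Lemma 3.2.** *Let $G$ be $\Delta$-regular and $F=\sum_{\gamma\in\mathcal P_2}x_\gamma$. Let $0<\theta'<\theta''$ and $M=2(\Delta-1)\coth2\theta'$. Every probability measure $\nu$ satisfies*
$$\langle F\rangle_\nu\le\langle F\rangle_{\theta''}+\frac{M}{\theta''-\theta'}\,{\rm KL}(\nu\|\mu_{\theta'}).$$

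The third rules out regularization at or below the noise level.

**Lemma 3.3.** *Let $G$ be $\Delta$-regular. If $2^n(\Delta+1)<p$, then ${\sf Rml}(\lambda)$ fails for every $\lambda$. Further, there is $c=c(\Delta,\theta)>0$ such that, with*
$$\lambda_0=c\min\{1,\sqrt{\log p/n}\},$$
*the probability of success at some $\lambda\le\lambda_0$ tends to zero as $p\to\infty$, uniformly in $n$ and $G$.*

Since $\lambda$ may be arbitrarily small compared with $1/p$, local convergence of the correlations is not enough. The key lemma shows that their difference quotients converge too. Put
$$q_d(\vartheta)=\frac{c_d(\theta)-c_d(\vartheta)}{\theta-\vartheta},\qquad q_d(\theta)=c_d'(\theta).$$

**Lemma 3.4.** *For $\theta>\theta_c$, $G\sim\mathcal G(p,\Delta,g)$ and $d=1,2$,*
$$\sup_{0\le\vartheta<\theta}\ \frac1p\sum_{\gamma\in\mathcal P_d}\Big(\frac{C_\gamma(\theta)-C_\gamma(\vartheta)}{\theta-\vartheta}-q_d(\vartheta)\Big)^2\to0\quad\text{in probability.}$$

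*Proof of Theorem 1.1.* We may assume $\epsilon<\lambda_*$. Fix graphs along which the quantities in Lemma 3.4 tend to zero. By Lemma 3.3 we may assume $2^n(\Delta+1)\ge p$ and $\lambda\ge\lambda_0$. All error terms below are uniform in such $n$ and $\lambda$.

We have $\mathbb E\xi_\gamma^2\le1/n$ and $n\lambda_0^2\to\infty$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{\gamma\in\mathcal P_1\cup\mathcal P_2}\xi_\gamma^2=o(p\lambda_0^2).\tag{3}$$
If ${\sf Rml}(\lambda)$ succeeds, then (1) and Griffiths' inequalities give
$$0<\tanh\hat J_e\le\widehat C_e-\lambda.\tag{4}$$
The average of $\widehat C_e$ over $E$ is $c_1(\theta)+o(1)$. So all assertions follow from (4) once we exclude success at $\lambda\in[\lambda_0,\lambda_*-\epsilon]$. Suppose such a success occurs.

First, $\hat J$ is bounded by a constant. If $n\ge K_1\log p$ with $K_1$ large, this follows with probability $1-o(1)$ from (2), (4) and $C_e(\theta)\le\tanh\Delta\theta$. Otherwise $\lambda\ge c/\sqrt{K_1}$, and (4) suffices.

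Define $\theta'$ by $c_1(\theta')=c_1(\theta)-\lambda$. Then $\theta'\in[\theta_1,\theta)$ for a fixed $\theta_1>\theta_*$, and $\lambda=(\theta-\theta')q_1(\theta')$. We know that $D>D(\theta)$ on $(\theta_*,\theta)$ and that $D'(\theta)<0$. Hence the continuous functions $q_1,q_2$ satisfy $q_2>q_1>0$ on $[\theta_1,\theta]$. By compactness there is $\eta\in(0,1)$, independent of $\theta'$, such that
$$(1-\eta)\,q_2(\theta'')\ge(1+\eta)\,q_1(\theta'),\qquad\text{where }\theta''=\theta'+\eta(\theta-\theta').\tag{5}$$

By (1),
$$C_e(\hat J)-C_e(\theta')=\xi_e+\big[C_e(\theta)-C_e(\theta')-(\theta-\theta')q_1(\theta')\big].$$
By (3) and Lemma 3.4, the squares of these numbers sum to $o(p\lambda^2)$. Lemma 3.1 gives ${\rm KL}(\mu_{\hat J}\|\mu_{\theta'})=o(p\lambda^2)$, and Lemma 3.2 then gives
$$\langle F\rangle_{\hat J}\le\langle F\rangle_{\theta''}+o(p\lambda).$$
On the other hand, Lemma 3.4 and (5) give
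$$\langle F\rangle_\theta-\langle F\rangle_{\theta''}=|\mathcal P_2|(\theta-\theta'')q_2(\theta'')+o(p\lambda)\ge(1+\eta-o(1))\,\lambda|\mathcal P_2|.$$
Combining these with (3), the average of $\widehat C_\gamma-C_\gamma(\hat J)$ over $\mathcal P_2$ is at least $(1+\eta-o(1))\lambda$. This contradicts (1). ∎

### 3.2 Proofs of Theorems 1.2 and 1.3

We follow the primal-dual witness method of [3]: solve the equalities in (1), then check the inequalities. Let $\Gamma(J)$ be the covariance matrix of the products $x_ix_j$ under $\mu_J$.

**Lemma 3.5.** *Let $0<\theta<\theta_c$. There are $g$, $K$ and $\eta\in(0,\theta)$ such that the following holds. If $G$ is $g$-admissible and $J$ is supported on $E$ with $\max_e|J_e-\theta|\le\eta$, then:*

*(a) $\|\Gamma_{EE}^{-1}w\|_\infty\le K\|w\|_\infty$ for all $w\in\mathbb R^E$;*

*(b) $|\Gamma_{ij,E}\,\Gamma_{EE}^{-1}w|\le1-\eta$ whenever $ij\notin E$ and $\|w-\mathbb 1\|_\infty\le\eta$.*

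By (a), if $\|w\|_\infty<\eta/K$, the flow on $\mathbb R^E$ given by
$$\dot J=\Gamma_{EE}(J)^{-1}w,\qquad J(0)=\theta,\tag{6}$$
stays within $K\|w\|_\infty$ of $\theta$ up to time one. Its endpoint satisfies $C_E(J(1))=C_E(\theta)+w$.

Theorem 1.2 also needs control of every pair, whereas [18] controls only most pairs. Set $c_\infty=m^2$.

**Lemma 3.6.** *Let $\theta,\epsilon>0$. If $g$ is large enough, then w.h.p. $G\sim\mathcal G(p,\Delta,g)$ satisfies $C_{ij}(\theta)\le c_{{\rm dist}(i,j)}(\theta)+\epsilon$ for all pairs, and $C_e(\theta)\ge c_1(\theta)-\epsilon$ for all edges.*

*Proof of Theorem 1.3.* By (2) we may assume $\|\xi\|_\infty\le\eta\lambda/2$. Run (6) with $w=\xi_E-\lambda\mathbb 1$. The endpoint $J$ is positive on $E$, lies within $2K\lambda$ of $\theta$, and satisfies the equalities in (1). By Lemma 3.5(b), each non-edge correlation moves by at most $(1-\eta)\lambda$ along the flow. Hence $|C_{ij}(J)-\widehat C_{ij}|<\lambda$ for every non-edge. ∎

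*Proof of Theorem 1.2.* Put $t'=\tanh\theta'=c_1(\theta)-\lambda$. Then $0<\theta'<\theta_*\le\min(\theta,\theta_c)$. It follows that
$$t'(1-t')=D(\theta')<D(\theta)\le\kappa(1-\kappa),$$
so $t'<\kappa$. For $2\le d\le\infty$ we obtain
$$\big(c_1(\theta)-c_d(\theta)\big)-\big(t'-t'^{\,d}\big)=\sum_{k=0}^{d-2}\big(D(\theta)\kappa^k-D(\theta')t'^{\,k}\big)\ge D(\theta)-D(\theta')>0.\tag{7}$$

Let $\epsilon$ be small. Take $n$ such that (2) gives $\|\xi\|_\infty\le\epsilon$, and apply Lemma 3.6 at both $\theta$ and $\theta'$. Then $|\widehat C_e-\lambda-C_e(\theta')|\le3\epsilon$ on $E$. The flow (6), started at $\theta'$, produces $J$ satisfying the equalities in (1) with $|J_e-\theta'|\le3K\epsilon$.

Consider a non-edge $ij$ at distance $d$. Since $0<J_e<\theta$, Griffiths' inequalities give
$$t'^{\,d}-3K\epsilon\le(t'-3K\epsilon)^d\le C_{ij}(J)\le C_{ij}(\theta).$$
With (7), this yields
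$$-\epsilon\le\widehat C_{ij}-C_{ij}(J)\le\lambda-\big(D(\theta)-D(\theta')\big)+(3K+2)\epsilon.$$
So (1) holds when $\epsilon$ is small enough. ∎

### 3.3 Proofs of the auxiliary lemmas for fixed graphs

*Proof of Lemma 3.1.* The edges split into at most $2\Delta^2$ induced matchings. Given $v\in\mathbb R^E$, choose the matching that carries the largest part of $\|v\|_2^2$, and condition on all spins that it does not cover.

The matched pairs are then independent, and each takes its four values with probabilities bounded below. Also $\sum_ev_ex_e$ is a constant plus a sum, over matched pairs, of $v_{ij}x_ix_j$ plus a linear function of $(x_i,x_j)$. Thus its variance is at least $\|v\|_2^2/K$. This proves $\Gamma_{EE}\succeq I/K$ on $[0,b]^E$.

The symmetrized divergence is $S=(J-J')\cdot(C_E(J)-C_E(J'))$, so $S\ge\|J-J'\|_2^2/K$. By Cauchy–Schwarz, $S\le K\|C_E(J)-C_E(J')\|_2^2$. ∎

*Proof of Lemma 3.2.* We combine Ginibre's duplicated variables [14] with a differential inequality in the style of Aizenman and Grimmett [20].

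Take any $J\ge0$ with $J\ge\theta'$ on $E$. Let $x,x'$ be independent samples from $\mu_J$, and put $\omega_i=x_ix_i'$. Given $\omega$, the law of $x$ is ferromagnetic with couplings $J_{ij}(1+\omega_i\omega_j)$. For products of spins $x_A,x_B$,
$${\rm Cov}(x_A,x_B)=2\,\mathbb E\big[\mathbf 1\{\omega_A=\omega_B=-1\}\,\langle x_Ax_B\rangle_\omega\big].$$

Let $\gamma$ consist of the edges $e$ and $f$. Then $\omega_\gamma=-1$ means that exactly one of $\omega_e,\omega_f$ equals $-1$. If $\omega_f=1$, Griffiths' inequalities give
$$\langle x_ex_B\rangle_\omega\ge\langle x_\gamma x_B\rangle_\omega\langle x_f\rangle_\omega\ge\tanh(2\theta')\,\langle x_\gamma x_B\rangle_\omega.$$
The case $\omega_e=1$ is symmetric. Hence ${\rm Cov}(x_\gamma,x_B)\le\coth(2\theta')\,{\rm Cov}(x_e+x_f,x_B)$. Each edge lies in $2(\Delta-1)$ paths, so with $H=\sum_ex_e$ we get
$${\rm Var}(F)\le M\,{\rm Cov}(H,F).$$

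Put $s=(\theta''-\theta')/M$. By the last inequality, the mean of $F$ under the weight $\exp\{(\theta''-Mr)H+rF\}$ is nonincreasing in $r\in[0,s]$. By convexity, $\log\langle e^{sF}\rangle_{\theta'}$ is at most $s$ times this mean at $r=s$. It is therefore at most $s\langle F\rangle_{\theta''}$. The lemma follows from the variational inequality
$$s\langle F\rangle_\nu\le{\rm KL}(\nu\|\mu_{\theta'})+\log\langle e^{sF}\rangle_{\theta'}.\qquad∎$$

*Proof of Lemma 3.3.* If $2^n(\Delta+1)<p$, some $\Delta+2$ vertices have identical data. By uniqueness, $\hat J$ is invariant under all permutations of these vertices. No $\Delta$-regular graph has this invariance. So we may assume $n\to\infty$.

*Reduction to few values of $\lambda$.* Let $\Lambda$ be the set of $\lambda\le\lambda_0$ for which the equalities in (1) have a solution $J(\lambda)$ that is positive on $E$ and zero elsewhere. Both $\Lambda$ and $J(\cdot)$ depend on the data only through $\widehat C_E$. We claim that, with probability $1-o(1)$, $\Lambda$ splits into $O(p^2)$ classes, determined by $\widehat C_E$, within which each $C_{ij}(J(\lambda))$ varies by at most $\lambda_0$. By Pinsker's inequality, it suffices that ${\rm KL}(\mu_{J(\lambda)}\|\mu_{J(\lambda')})\le\lambda_0^2/2$ for $\lambda<\lambda'$ in the same class.

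Let $V(\lambda)\in[0,p\log2]$ be the minimum of $L+\lambda\|\cdot\|_1$ over couplings supported on $E$. It is attained at $J(\lambda)$, and for $\lambda<\lambda'$,
$${\rm KL}(\mu_{J(\lambda)}\|\mu_{J(\lambda')})=L(J(\lambda'))+\lambda\|J(\lambda')\|_1-V(\lambda)\le V(\lambda')-V(\lambda).$$
If $n\le p$, then $\lambda_0^2\ge c^2/p$, and we classify by the value of $V$. If $n>p$, then $J(\lambda)$ is bounded with probability $1-o(1)$, by (2) and (4). Lemma 3.1 then bounds the divergence by $Kp(\lambda-\lambda')^2$, and we classify by the value of $\lambda$. This proves the claim.

*Resampling.* Take an independent set of size at least $p/(\Delta+1)$ and form disjoint pairs $(i_k,j_k)$ from it. Call $(k,\ell)$ *active* if samples $2\ell-1$ and $2\ell$ agree on the neighbors of $i_k$ and disagree at both $i_k$ and $j_k$. This has probability at least $\pi_0=(1+e^{2\Delta\theta})^{-\Delta-2}$, independently over $\ell$. Let $N_k$ be the number of active $\ell$. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ at least half of the pairs have $N_k\ge\pi_0n/8$.

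For an active $(k,\ell)$, exchange the values of spin $i_k$ in the two samples. This preserves $\widehat C_E$, and hence the probability of the data. It also preserves the set of active indices. Condition on the orbit of the data under these commuting exchanges. Then
$$n\widehat C_{i_kj_k}={\rm const}_k+2S_k,$$
where the $S_k$ are independent and $S_k$ is a sum of $N_k$ fair signs.

Success within a given class confines each $S_k$ to a fixed interval of length $2\lambda_0n$. The standard lower bound on binomial tails states that $\mathbb P(S_k>y)\ge c_0\exp\{-y^2/(c_0N_k)\}$ for $0\le y\le N_k/4$, with $c_0$ absolute. If $c$ is small and $N_k\ge\pi_0n/8$, this bound and symmetry show that $S_k$ misses its interval with probability at least $c_0p^{-1/2}$. A union bound over the classes gives success probability $O(p^2)e^{-\Omega(\sqrt p)}+o(1)$. ∎

*Proof of Lemma 3.5.* Keep $\theta+\eta$ below a fixed number smaller than $\theta_c$. Fisher's inequality gives $\sum_{k:\,{\rm dist}(i,k)\ge r}C_{ik}\le\epsilon_r$, where $\epsilon_r\to0$ uniformly in $G$ and $J$. By Griffiths' and Lebowitz's inequalities,
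$$\sum_{e:\,{\rm dist}(i,e)\ge r}|\Gamma_{ij,e}|\le\Delta\epsilon_r.\tag{8}$$
In particular, $\|\Gamma_{ij,E}\|_1\le2\Delta\epsilon_r$ when ${\rm dist}(i,j)>2r$.

*Limit graphs.* Consider a connected graph, possibly infinite, with degrees at most $\Delta$, at most one cycle, and all couplings equal to $\theta$. Its Gibbs measure is unique, since adding one edge to a tree preserves uniqueness. The variables $x_e$ off the cycle have mean $t$, and they are independent of each other and of those on the cycle. So $\Gamma_{EE}$ is block diagonal, with finite positive definite blocks.

Let $\Gamma_{EE}v=\mathbb 1$. Then $\Gamma_{ij,E}v$ is the speed of $C_{ij}$ when all edge correlations increase at unit speed. If the route from $i$ to $j$ has $d\ge2$ edges and none is on the cycle, this speed is $dt^{d-1}\le2t<1$.

On a cycle of length $k$, the correlation at distance $d\le k/2$ is $(t^d+t^{k-d})/(1+t^k)\le2t^d$. By symmetry $v$ is constant on the cycle. With $s_j=\sinh(-j\log t)$, differentiation shows that the speed of this correlation is
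$$\frac{d\,s_{k-d}+(k-d)s_d}{s_{k-1}+(k-1)s_1}\le\frac{2d\,s_{k-d}}{s_{k-1}}\le2d\,t^{d-1}.$$
By the product rule, any pair at distance $d\ge2$ has speed in $[0,2dt^{d-1}]\subseteq[0,4t]$. For $\Delta\ge5$ we have $4t<1$.

*Compactness.* Suppose (a) fails for all choices of the constants. Then there are instances with $g\to\infty$ and $\eta\to0$, and vectors with $\|v\|_\infty=|v_e|=1$ and $\|\Gamma_{EE}v\|_\infty\to0$. Root the graph at $e$, and pass to a subsequence along which the graph, the measure and $v$ converge locally. The limit is of the type just described. By (8), it satisfies $\Gamma_{EE}v=0$ with $v\neq0$, which is impossible.

Now fix $K$ as in (a), and suppose (b) fails along a sequence with $g\to\infty$ and $\eta\to0$. The vectors $v=\Gamma_{EE}^{-1}w$ are bounded, so ${\rm dist}(i,j)$ stays bounded by (8). A local limit rooted at $i$ has $\Gamma_{EE}v=\mathbb 1$ and $|\Gamma_{ij,E}v|\ge1$. It can contain a cycle only if $\Delta\ge5$. This contradicts the bounds on the speed. ∎

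### 3.4 Proofs of the auxiliary lemmas for random graphs

Both remaining lemmas rest on one second-moment formula, which we use at complex temperatures. Three ingredients are borrowed. The Gaussian representation of regular graphs is that of [21], and the reduction of the second moment to a matrix norm is from [22]. The bound (9) is a case of the Bethe lower bound for ferromagnets [23, 24]. We derive the forms we need. Until the proof of Lemma 3.6, assume $\theta>\theta_c$.

**One replica.** For $\sigma=\pm1$ let $\alpha_\sigma=(1,\sigma\sqrt t)$, so that $\alpha_\sigma\cdot\alpha_\tau=1+t\sigma\tau$. Define
$$\Xi(t)=\sum_x\prod_{e\in E}(1+tx_e),\qquad N(t)=\max_{\|v\|_2=1}\sum_\sigma|\alpha_\sigma\cdot v|^\Delta,\qquad Y(t)=\frac{\Xi(t)}{N(t)^p}.$$

By norm duality, a maximizer $v$ is proportional to $\sum_\sigma y_\sigma\alpha_\sigma$, where $y$ maximizes $\sum_{\sigma,\tau}(1+t\sigma\tau)y_\sigma y_\tau$ on the unit sphere of $\ell^{\Delta/(\Delta-1)}$. The coefficients are positive, so the entries of $y$ have one sign. Up to the sign of $v$, we therefore have $\alpha_\sigma\cdot v\propto e^{\sigma a'}$ for some real $a'$. Stationarity gives $v\propto(1,\sqrt t\,u')$ with $u'=\tanh((\Delta-1)a')$. Hence $\tanh a'=tu'$, that is, $a'\in\{0,\pm a\}$.

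Let $w\perp v$ be a unit vector. Draw $\sigma$ with probability proportional to $(\alpha_\sigma\cdot v)^\Delta$, and set
$$\zeta=\frac{\alpha_\sigma\cdot w}{\alpha_\sigma\cdot v}=\pm\frac{\sqrt t\,(\sigma-u')}{1+\sigma tu'}.$$
Stationarity says $\mathbb E\zeta=0$. So $\mathbb E\zeta^2$ is minus the product of the two values of $\zeta$. It equals $t$ if $a'=0$, and $\kappa$ if $a'=\pm a$. A maximum requires $(\Delta-1)\mathbb E\zeta^2\le1$, which excludes $a'=0$. Thus the maximizers are $\pm v_+$ and $\pm v_-$, with $v_\pm\propto(1,\pm\sqrt t\,u)$, and $N$ is analytic in $t$.

Choose the sign of $w$ so that the value of $\zeta$ of larger modulus is positive. A centered two-valued variable with this property has nonnegative moments. Expanding each factor $\alpha_{x_i}\cdot\alpha_{x_j}$ in the basis $v,w$, we get for every $\Delta$-regular multigraph
$$Y(t)=\sum_{S\subseteq E}\ \prod_{i=1}^p\mathbb E\,\zeta^{\deg_S(i)}\ge1.\tag{9}$$

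**Two replicas.** Let $\beta_{\sigma\tau}=\alpha_\sigma(t)\otimes\alpha_\tau(t')$ and $P(z)=\sum_{\sigma,\tau}(\beta_{\sigma\tau}\cdot z)^\Delta$ for $z\in\mathbb R^4$. First take $t'=t$ real, and let $z=\sum_{k=1}^2s_k\,v_k\otimes w_k$ be the singular value decomposition of a unit vector. Then
$$|P(z)|\le N\sum_\sigma\Big(\sum_ks_k^2(\alpha_\sigma\cdot v_k)^2\Big)^{\Delta/2}\le N\sum_ks_k^2\sum_\sigma|\alpha_\sigma\cdot v_k|^\Delta\le N^2.$$
If $s_1s_2\ne0$, equality forces $v_1,v_2$ to be maximizers and, by strict convexity, $|\alpha_\sigma\cdot v_1|=|\alpha_\sigma\cdot v_2|$ for both $\sigma$. This gives $v_1=\pm v_2$, contradicting orthogonality. So $|P|$ is maximal on the sphere $S^3$ exactly at the eight points $\pm v_\sigma\otimes v_\tau$.

For real $t,t'$, parametrize the rays near such a point $v\otimes v'$ by
$$z(y)=v\otimes v'+y_1\,w\otimes v'+y_2\,v\otimes w'+y_3\,w\otimes w'.$$
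With $\zeta,\zeta'$ independent, we have $P(z(y))=N(t)N(t')\,\mathbb E(1+y_1\zeta+y_2\zeta'+y_3\zeta\zeta')^\Delta$. Hence
$$f(y)=\log P(z(y))-\tfrac\Delta2\log(1+y\cdot y)$$
has a critical point at $0$, with value $\log N(t)N(t')$. At $t'=t$ its Hessian is
$$-\Delta\big(I-(\Delta-1)\,{\rm diag}(\kappa,\kappa,\kappa^2)\big),$$
which is negative definite.

**The moment formula.** Let $B$ be a fixed graph with $k$ vertices, $l$ edges and degrees at most $\Delta$. Let $\phi$ be a real function of its spins. For an embedding $\iota$ of $B$ as a subgraph of $G$, put
$$\Xi_\iota(t)=\sum_x\phi(x\circ\iota)\prod_{e\in E}(1+tx_e).$$
In the configuration model, for complex $t$ near $\tanh\theta$ and $t'=\bar t$, we claim that
$$\mathbb E\sum_\iota|\Xi_\iota(t)|^2=A_{p,B}\int_{S^3}Q_\phi(z)\,P(z)^{p-k}\,dz,\qquad A_{p,B}=\Theta(p^{k-l+3/2}).\tag{10}$$
Here $A_{p,B}$ does not depend on $\phi$ or $t$, dot products are bilinear, and
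$$Q_\phi(z)=\sum_{x,x'}\phi(x)\phi(x')\prod_{e\in B}(1+tx_e)(1+t'x'_e)\prod_{i\in B}(\beta_{x_ix_i'}\cdot z)^{\Delta-\deg_B(i)}.$$

To see this, choose the vertices and half-edges of the embedding, in $\Theta(p^k)$ ways. By Wick's formula, the sum over both spin configurations and over matchings of the remaining half-edges is the standard Gaussian mean of $Q_\phi P^{p-k}$. This polynomial is homogeneous of degree $\Delta p-2l$, and the corresponding radial moment in $\mathbb R^4$ is $(\Delta p-2l+2)!!/2$. Dividing by the number $(\Delta p-1)!!$ of matchings gives (10).

Next we show that, uniformly for $t,t'$ in a small complex disc around $\tanh\theta$,
$$\Big|\int_{S^3}Q_\phi P^{p-k}\,dz\Big|\le K\,p^{-3/2}\,|N(t)N(t')|^p.\tag{11}$$
Fix the eight charts at $t=t'=\tanh\theta$, and a small cube in each. If the disc is small enough, the complement of the cubes contributes an exponentially smaller amount, by continuity.

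On a cube, the integrand is a bounded holomorphic amplitude times $e^{pf}$. By the implicit function theorem, $f$ has a unique nearby complex critical point $y_*$, holomorphic in $(t,t')$. The critical value of $e^f$ equals $N(t)N(t')$ for real parameters, and hence for all parameters. Translate the cube by $y_*$, applying Cauchy's theorem in each coordinate. The boundary terms are exponentially smaller, since $|y_*|$ is much less than the side of the cube. On the translated cube, ${\rm Re}\,f(y_*+y)\le{\rm Re}\,f(y_*)-\|y\|_2^2/K$. This proves (11).

*Proof of Lemma 3.4.* Apply (10) and (11) with $B$ a path with $d$ edges and $\phi$ the product of its end spins. Apply them also with $B$ a single vertex and $\phi=1$. Writing $W=p^{-1/2}(\Xi_\gamma/N^p)_{\gamma\in\mathcal P_d}$, we get
$$\mathbb E\|W(t)\|_2^2\le K,\qquad\mathbb E|Y(t)|^2\le K\tag{12}$$
throughout the disc. Conditioning on the girth only changes $K$.

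By Cauchy's formula, $W$, $Y$ and their first two derivatives have supremum norms on a smaller disc that are bounded in probability. For real $t$ we have $p^{-1/2}(C_\gamma)_\gamma=W/Y$, and $Y\ge1$ by (9). Define the error vector
$$\mathcal E(\vartheta)=p^{-1/2}\big(C_\gamma(\vartheta)-c_d(\vartheta)\big)_{\gamma\in\mathcal P_d}.$$
We conclude that, for some fixed $r_0>0$, the variable $U=\sup_{[\theta-r_0,\theta]}\|\mathcal E''\|_2$ is bounded in probability.

The local limit theorem gives $\|\mathcal E(\vartheta)\|_2\to0$ in probability for each $\vartheta$. Since $C_\gamma$ is monotone and $c_d$ is continuous, this convergence is uniform on $[0,\theta]$.

Fix $r\le r_0$. A difference quotient of $\mathcal E$ at $\theta$ with step less than $r$ differs from the one with step $r$ by at most $rU$. Therefore
$$\sup_{0\le\vartheta<\theta}\frac{\|\mathcal E(\theta)-\mathcal E(\vartheta)\|_2}{\theta-\vartheta}\le\frac2r\sup_{[0,\theta]}\|\mathcal E\|_2+rU.$$
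Let $p\to\infty$ and then $r\to0$. ∎

*Proof of Lemma 3.6.* For the upper bound, choose $r$ such that a plus boundary at distance $r$ in the tree gives a root magnetization $m_r$ with $m_r^2\le m^2+\epsilon$. If ${\rm dist}(i,j)>2r$, fixing to $+1$ the spins at distance $r$ from $i$ or $j$ gives $C_{ij}\le m_r^2$. If ${\rm dist}(i,j)\le2r$, fix to $+1$ the spins at a much larger constant distance from $i$. For large $g$ all these balls are trees, and the upper bound follows.

For $\theta\le\theta_c$ the lower bound is $C_e\ge t$. Assume now $\theta>\theta_c$.

Let $B_R(e)$ consist of $e$ and all edges with an endpoint at distance less than $R$ from $e$. For fixed $R$ it has finitely many possible rooted shapes $B$, and exactly one of them, $T_R$, is a tree. Let $c_B$ be the correlation of the root edge in the model on $B$ with field $a(\Delta-\deg_B(i))$ at each vertex $i$. By the fixed-point equation for $a$, this prescription gives $c_1$ on any tree with degrees at most $\Delta$.

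Use (10) at $t=\tanh\theta$ with $\phi=x_e-c_B$. By (9), the left side divided by $N^{2p}$ dominates $\mathbb E\sum_\iota(C_{\iota(e)}-c_B)^2$. At each of the eight maximizers, $\beta_{\sigma\tau}\cdot z\propto e^{\pm a\sigma\pm a\tau}$, so $Q_\phi$ vanishes there. By Laplace's method the integral is $O(p^{-5/2}N^{2p})$. If $B$ has a cycle, then $k\le l$, and the expected sum is $O(1/p)$.

For $B=T_R$ we compare with the case $\phi=1$. Near a maximizer, write $Q_\phi=\psi_RQ_1$. Summing over the leaves shows that $\psi_R=\psi_{R-1}\circ\Phi$, where
$$\Phi(z)=\sum_{\sigma,\tau}(\beta_{\sigma\tau}\cdot z)^{\Delta-1}\beta_{\sigma\tau}.$$
In the chart $y$, the map $\Phi$ fixes $0$ and has derivative $(\Delta-1){\rm diag}(\kappa,\kappa,\kappa^2)$, of norm $\rho=(\Delta-1)\kappa<1$. By the chain rule, $\nabla\psi_R(0)$ and $\nabla^2\psi_R(0)$ are $O(\rho^R)$.

For $\phi=1$, the amplitude multiplying $e^{pf}$ is $Q_1P^{-k}(1+y\cdot y)^{l-2}$. Its gradient vanishes at $0$. Indeed, each spin of $T_R$ has marginal proportional to $(\alpha_\sigma\cdot v)^\Delta$, so the logarithmic derivatives of $Q_1$, like those of $P$, are multiples of $\mathbb E\zeta=0$.

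Laplace's expansion now shows that the ratio of the integrals of $Q_\phi P^{p-k}$ and $Q_1P^{p-k}$ is $p^{-1}(h_R+o(1))$. Here $h_R$ is a linear form in $\nabla\psi_R(0)$ and $\nabla^2\psi_R(0)$ whose coefficients depend only on $f$, so $h_R=O(\rho^R)$. Each edge is the image of the root under either no embeddings or exactly $|{\rm Aut}\,T_R|$ embeddings. Cancelling this factor and using (12), we get
$$\mathbb E\sum_{e:\,B_R(e)\simeq T_R}(C_e-c_1)^2\le\frac{K\rho^R+o(1)}p\,|E|\,\mathbb EY^2\le K'\rho^R+o(1),$$
with $K'$ independent of $R$. Hence, under $\mathcal G(p,\Delta,g)$,
$$\mathbb P\big\{|C_e-c_{B_R(e)}|>\epsilon/2\text{ for some }e\big\}\le K_g\,\epsilon^{-2}\rho^R+o(1).\tag{13}$$

W.h.p. each $B=B_R(e)$ is a tree or has a single cycle, of length at least $g$. In the second case, delete an edge of the cycle at distance at least $g/3$ from $e$. This can only lower $c_B$. What remains is a tree whose root correlation would be $c_1$ if we added the field $a$ at the two ends of the deleted edge. The cavity map $h\mapsto\operatorname{atanh}(t\tanh h)$ is $t$-Lipschitz, so $c_B\ge c_1-Kt^{g/3}$ uniformly in $R$. Choose $g$ with $Kt^{g/3}\le\epsilon/2$, and in (13) let $p\to\infty$ and then $R\to\infty$. ∎
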